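\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\err}{\mathrm{err}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\tv}[1]{\tilde{\mathbf{#1}}}

\begin{document}
\title{The Exact Convergence Rate of Accelerated Decentralized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated decentralized dual averaging (ADDA) solves smooth convex constrained problems over a network. Its known error bound contains a term of order $1/t$, and we ask how much acceleration the method really delivers. Let $\beta$ be the second largest singular value of the mixing matrix. When the parameter of ADDA is chosen optimally for a horizon $T$, its worst-case error is
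$\Theta\big(\sqrt{\log T}/((1-\beta)^2T^{3/2})\big)$.
When the parameter is fixed, however small, the worst-case rate is $\Theta(1/((1-\beta)t))$. Both orders are exact on every vertex-transitive network with a positive semidefinite mixing matrix, and the upper bound of order $T^{-3/2}\sqrt{\log T}$ holds on all connected networks. The rate $1/t$ already occurs for two agents that average exactly, on a triangle whose interior contains their common minimizer. The loss comes from the interaction of the projection with dual variables that are never averaged. Without the constraint, tuned ADDA has error $\mathcal O(T^{-2}\log T)$, and averaging the dual variables gives $\mathcal O(1/t^2)$.
\end{abstract}

\section{Introduction}
Consider $n$ agents that communicate over a network and jointly solve
\begin{equation}\label{problem}
\min_{x\in\X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.
\end{equation}
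The smooth convex function $f_i$ is known only to agent $i$, while the convex set $\X\subseteq\mathbb R^m$ is known to all. A centralized accelerated method has error $\mathcal O(1/t^2)$ after $t$ iterations, with or without the constraint.

{\bf For unconstrained problems}, decentralized acceleration is well understood. The authors in \cite{jxm} obtained nearly the accelerated rate with several consensus rounds per gradient. With one round, the method in \cite{quli} was proved to converge at $\mathcal O(1/t^{1.4-\epsilon})$. That fractional exponent turned out to be removable: a constant step size gives $\mathcal O(1/t^2)$ \cite{lilin}. Exact worst-case rates of two non-accelerated gradient-tracking methods on strongly convex problems were found in \cite{tcx}.

{\bf For constrained problems}, the classical methods include distributed dual averaging \cite{daw} and PG-EXTRA \cite{pgextra}. Acceleration has been obtained with inner loops \cite{dcat} and, for optimality residuals, with fast fixed-point iterations \cite{ptt}. Difficulties that projections create for the analysis of gradient tracking are discussed in \cite{akgun}. Liu, Shi, Li and Du \cite{lsld} introduced ADDA, a single-loop decentralized version of accelerated dual averaging \cite{cdo}. It exchanges two vectors per iteration, and its only parameter $a$ can be chosen without knowing the network. Its reported rate is $\mathcal O\big(1/t^2+1/((1-\beta)^2t)\big)$.

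The second term dominates this bound. Oracle lower bounds cannot tell whether it is necessary, because other methods are faster. The experience of \cite{quli,lilin} suggests that a smaller parameter and a finer analysis would remove it. \emph{Is ADDA accelerated, and what is the best rate that any choice of its parameter can give?} To our knowledge this question has not been studied. Our answers are as follows.
\begin{itemize}
\item First, for a horizon $T$, the choice $a\asymp(1-\beta)^2/\sqrt{T\log T}$ improves the guarantee from order $1/T$ to order $T^{-3/2}\sqrt{\log T}$. We prove a matching lower bound for the last iterate and for every parameter allowed in \cite{lsld}. The exponent $3/2$, the factor $\sqrt{\log T}$ and the network factor are all exact.
\item Second, no fixed parameter accelerates ADDA. For each $a>0$ a single instance has error of order $1/((1-\beta)t)$ infinitely often. We also prove the matching upper bound.
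\item Finally, we locate the cause. The exponent $2$ returns if the constraint is removed, or if the agents also average their dual variables.
\end{itemize}

\emph{Notation}: A bold letter $\bv x=(x_1,\dots,x_n)$ stacks one vector per agent. We use the inner product $\langle\bv x,\bv y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and its norm, and identify $x\in\mathbb R^m$ with $(x,\dots,x)$. We write $\bar x=\frac1n\sum_ix_i$, $\tv x=\bv x-\bar x$ and $(P\bv x)_i=\sum_jp_{ij}x_j$. For any sequence, $\Delta x_t=x_t-x_{t-1}$. Sums over time start at $1$, and logarithms are natural unless a base is shown.

\section{Preliminaries}
\subsection{Basic Setup}
\begin{assumption}\label{a1}
Each $f_i:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The set $\X$ is closed and convex, and \eqref{problem} has a solution $x^*$.
\end{assumption}
Unlike \cite{lsld}, we require convexity and smoothness on all of $\mathbb R^m$. Heterogeneity is measured by
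\[
\pi_*^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)-\nabla f(x^*)\|^2 .
\]

\subsection{Communication Network}
\begin{assumption}\label{a2}
The mixing matrix $P=[p_{ij}]$ is doubly stochastic, and $\beta:=\|P-\frac1n\mathbf 1\mathbf 1^{\mathrm T}\|_2<1$.
\end{assumption}
We put $\gamma=1-\beta$. Assumptions \ref{a1} and \ref{a2} hold throughout. The next one is used only for lower bounds.
\begin{assumption}\label{a3}
There are unit vectors $e_1,\dots,e_n\in\mathbb R^k$ with $\sum_ie_i=0$ and $\sum_jp_{ij}e_j=\beta e_i$ for all $i$.
\end{assumption}
Assumption \ref{a3} holds if $n\ge2$ and $P$ is symmetric positive semidefinite and invariant under a transitive group of permutations. Indeed, the orthogonal projector onto $\{x\perp\mathbf 1:Px=\beta x\}$ then has a constant diagonal, and its normalized columns serve as the $e_i$. Examples are exact averaging on the complete graph and lazy random walks on cycles, tori and hypercubes. For two agents one can take $k=1$ and $e_{1,2}=\pm1$.

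\subsection{Accelerated Decentralized Dual Averaging}
The prox-function $d$ is differentiable and $1$-strongly convex on $\X$, with $x_0=\argmin_\X d$ and $d(x_0)=0$. We call it \emph{Euclidean} if $d(x)=\frac12\|x-x_c\|^2+\mathrm{const}$ for some $x_c\in\mathbb R^m$, which may lie outside $\X$. Let $\nabla d^*(z)=\argmax_{x\in\X}\{\langle z,x\rangle-d(x)\}$. Given $a>0$, put
\[
b_t=t+1,\quad B_t=\frac{t(t+3)}2,\quad a_t=ab_t,\quad A_t=aB_t,\quad \theta_t=\frac{b_t}{B_t}\le\frac2{b_t}.
\]
ADDA \cite[Algorithm 2]{lsld} starts from $\bv v_0=\bv w_0=x_0$ and $\bv g_0=\bv q_0=\bv z_0=0$. For $t\ge1$ it computes
\begin{equation}\label{adda}
\begin{aligned}
A_t\bv u_t&=A_{t-1}P\bv v_{t-1}+a_t\bv w_{t-1},&\bv g_t&=(\nabla f_i(u_{i,t}))_{i=1}^n,\\
\bv q_t&=P\bv q_{t-1}+\Delta\bv g_t,&\bv z_t&=\bv z_{t-1}+a_t\bv q_t,\\
w_{i,t}&=\nabla d^*(-z_{i,t}),&A_t\bv v_t&=A_{t-1}P\bv v_{t-1}+a_t\bv w_t .
\end{aligned}
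\end{equation}
The range allowed in \cite{lsld} is $0<a\le1/(6L)$. As in that paper, the error is $\err_t=f(\bar v_t)-f(x^*)$.

We use two facts from \cite[Lemmas 1 and 6]{lsld}. The map $\nabla d^*$ is $1$-Lipschitz. Moreover, for any sequence with $z_0=0$ and $w_t=\nabla d^*(-z_t)$,
\begin{equation}\label{da}
\sum_{\tau\le t}\langle\Delta z_\tau,w_\tau-x^*\rangle\le d(x^*)-\frac12\sum_{\tau\le t}\|\Delta w_\tau\|^2 .
\end{equation}

\section{Convergence Results}
\subsection{Parameter Tuned to the Horizon}
Our first result shows that ADDA keeps the centralized bound for a limited time, which grows as $a$ decreases.

\begin{theorem}\label{t1}
Let $T\ge\max\{2,\gamma^{-2}\}$ and
\[
a\le\frac{\gamma^2}{225L\sqrt{T\log(T+1)}} .
\]
Then, for $1\le t\le T$,
\[
\err_t\le\frac{8d(x^*)}{at^2}+\frac{10\pi_*^2}{L\gamma^2t^2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{upper}.\end{proof}

\begin{theorem}\label{t2}
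Suppose that Assumption \ref{a3} holds. There are an absolute constant $c>0$ and a threshold $T_0(\beta)$ with the following property. For all $L,G>0$, $T\ge T_0(\beta)$ and $0<a\le1/(6L)$, there is an instance of dimension at most $k+\mathcal O(\log T)$, with Euclidean $d$, $\operatorname{diam}\X\le G$, $d(x^*)\le G^2$ and $\pi_*=0$, on which
\[
\err_T\ge c\,\frac{LG^2\sqrt{\log T}}{\gamma^2T^{3/2}} .
\]
\end{theorem}
\begin{proof}See Appendix \ref{lower}.\end{proof}

For a given $P$, let $\mathcal R_T(a)$ be the supremum of $\err_T$ over all instances with smoothness constant $L$, $\operatorname{diam}\X\le G$, $d(x^*)\le G^2$ and $\pi_*\le LG$. The two theorems give the exact rate.

\begin{corollary}
Under Assumption \ref{a3}, for all $T$ beyond a threshold that depends only on $\beta$,
\[
\inf_{0<a\le1/(6L)}\mathcal R_T(a)=\Theta\left(\frac{LG^2\sqrt{\log T}}{(1-\beta)^2\,T^{3/2}}\right),
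\]
with absolute implied constants.
\end{corollary}

\subsection{Fixed Parameter}
The instance in Theorem \ref{t2} depends on $T$. We next fix both the parameter and the instance, and let $t\to\infty$.

\begin{theorem}\label{t3}
\begin{itemize}
\item[i)] If $P$ is symmetric positive semidefinite, $\operatorname{diam}\X\le G$ and $a\le1/(6L)$, then
\[
\limsup_{t\to\infty}t\,\err_t\le26LG^2/\gamma .
\]
\item[ii)] Suppose that Assumption \ref{a3} holds. For all $a,L,G>0$ there is an instance of dimension $k+1$, with Euclidean $d$, $\operatorname{diam}\X\le G$, and a common minimizer of the $f_i$ in the interior of $\X$, on which
\[
\limsup_{t\to\infty}t\,\err_t\ge cLG^2/\gamma .
\]
Here $c>0$ is absolute, while $d(x^*)$ may depend on $a$ and $\beta$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{upper} for i) and Appendix \ref{lower} for ii).\end{proof}

\subsection{Recovering the Accelerated Rate}
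\begin{theorem}\label{t4}
There is $c_\beta>0$, depending only on $\beta$, such that
\[
\err_t\le\frac{12d(x^*)}{at^2}+\frac{8\pi_*^2}{Lt^2}
\]
in each of the following cases.
\begin{itemize}
\item[i)] The dual update in \eqref{adda} is replaced by $\bv z_t=P\bv z_{t-1}+a_t\bv q_t$, with $a\le c_\beta/L$ and $t\ge1$.
\item[ii)] ADDA is unchanged, $\X=\mathbb R^m$, $d$ is Euclidean, $P$ is symmetric, $T\ge2$, $a\le c_\beta/(L\log(T+1))$ and $1\le t\le T$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{upper}.\end{proof}

We add two remarks.

\textbf{i) The price of the constraint.} In the centralized method, constraints do not change the rate. For ADDA, Theorems \ref{t2} and \ref{t4}(ii) show that they lower the best exponent from $2$ to $3/2$. Theorem \ref{t4}(i) repairs this by exchanging a third vector. The repaired method is a constrained dual-averaging analogue of the scheme in \cite{quli,lilin}, and we have not optimized $c_\beta$.

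\textbf{ii) Comparison with existing analyses.} Our upper bounds treat the network average as an inexact accelerated method \cite{dgn,jxm,quli}. As in \cite{lilin}, the slack in the convexity inequalities absorbs the tracking error. The new point is the size of the dual disagreement, which does not decay. A lower bound for distributed gradient descent over a family of step sizes appears in \cite{jxm}. One for a class of single-loop primal-dual schemes appears in \cite{cb}, where the obstruction is unrelated to disagreement. Here disagreement is the only cause, since ADDA with identical $f_i$ is the centralized method. Our lower bounds use the standard energy of accelerated mirror descent \cite{kbb} and the classical idea of averaging over an oscillation \cite{svm}.

\section{A Planar Example}
This section explains the mechanism informally. Take two agents with exact averaging. Let $\X$ be the triangle with vertices $(\pm1,1)$ and $(0,-1)$, and let $f_{1,2}(x,y)=\Phi(y\pm24x)/a$. Near its minimizer $0$, the function $\Phi$ is quadratic on each side and four times stiffer on the right.

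The two agents are mirror images of each other. Because of momentum, the common $y$-coordinate of their iterates $v_{i,t}$ oscillates around $0$. While it falls, both $w_{i,t}$ sit at the bottom vertex and agree. While it rises, they sit at opposite ends of the top edge, and this disagreement displaces the points at which gradients are evaluated.

The displacement adds energy on the stiff side and removes half as much on the soft side. The oscillation is thus pumped like a swing. The energy of the oscillation, which is bounded in the centralized method, grows linearly in $t$. At each turning point it is close to $A_t\err_t$, so the error there is of order $1/t$.

The strength of the pump depends on how far apart the dual variables are. For Theorem \ref{t2} we add $J\asymp\log T$ coordinates that converge on different time scales. Each uses a share $1/J$ of the squared distance to the solution and shifts the dual variables apart by about $\sqrt{a/J}/\gamma$. These shifts all point in the same direction, which produces the factor $\sqrt{\log T}$.

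\section{Conclusion}
We have determined the worst-case rate of ADDA. It is $1/t$ for every fixed parameter and $T^{-3/2}\sqrt{\log T}$ after optimal tuning, with exact network factors on vertex-transitive networks with positive semidefinite mixing.

Several questions remain. We have not treated weights other than $a_t=a(t+1)$, or lower bounds on networks that violate Assumption \ref{a3}. Our lower bounds also use a compactness argument, so the constant and the threshold in Theorem \ref{t2} are not explicit.

\appendices
\section{Roadmap for the Proofs}
Lemmas \ref{l1}--\ref{l3} bound the gradient variation by an energy, the energy by the dual disagreement, and the dual disagreement by the gradient variation. Closing this loop gives Theorems \ref{t1} and \ref{t4}. For the lower bounds, Lemmas \ref{l4}--\ref{l7} give rough estimates on a family of instances. Lemma \ref{l8} computes the energy gained in one oscillation, and Lemma \ref{l9} converts energy into objective error.

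\section{Proofs of the Upper Bounds}\label{upper}
\subsection{Preliminaries}
Fix $T\ge2$ and put $\Lambda=\log(T+1)\ge1$. Let $\bv g_*=(\nabla f_i(x^*))_i$, so that $\|\tv g_*\|=\pi_*$. Let $\bv h_t=\bv g_t-\bv g_*$ for $t\ge1$, and $\bv h_0=0$. Define
\[
F(\bv x)=\frac1n\sum_if_i(x_i)-f(x^*)-\langle\tv g_*,\bv x\rangle .
\]
This function is convex and $L$-smooth, and it equals $f-f(x^*)$ on consensus vectors. Also $\nabla F(x^*)=\nabla f(x^*)$ and $\bv h_t=\nabla F(\bv u_t)-\nabla F(x^*)$. By \cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{coco}
\frac1{2L}\|\nabla F(\bv y)-\nabla F(\bv u)\|^2\le F(\bv y)-F(\bv u)-\langle\nabla F(\bv u),\bv y-\bv u\rangle\le\frac L2\|\bv y-\bv u\|^2 .
\end{equation}
With $\bv u=x^*$ and the optimality of $x^*$, this gives
\begin{equation}\label{pos}
F(\bv y)\ge\frac1{2L}\|\nabla F(\bv y)-\nabla F(x^*)\|^2\qquad(\bv y\in\X^n).
\end{equation}
From \eqref{adda} we have $\bar q_t=\bar g_t$, $\bv v_t-\bv u_t=\theta_t\Delta\bv w_t$, and
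\begin{align}
A_t\tv u_t&=a_t\tv w_{t-1}+\sum_{\tau<t}a_\tau P^{t-\tau}\tv w_\tau,\label{ut}\\
\tv q_t&=P^{t-1}\tv g_*+\sum_{\tau\le t}P^{t-\tau}\Delta\tv h_\tau .\label{qt}
\end{align}

\begin{lemma}\label{l1}
For any sequence $\bv y_t\in\X^n$, put $\bv Y_t=A_t(\bv y_t-x^*)$, $R_t=\frac L2A_t\|\bv y_t-\bv u_t\|^2$ and
\[
\mathcal E=\max_{t\le T}\sum_{\tau\le t}\big(\langle\nabla F(\bv u_\tau),\Delta\bv Y_\tau\rangle+2R_\tau\big),\qquad Q=\sqrt{18L\mathcal E/a}.
\]
Then $0\le A_tF(\bv y_t)\le\mathcal E$ for $t\le T$, and each of the quantities
\[
\max_{t\le T}b_t^2\|\bv h_t\|^2,\qquad\sum_{t\le T}b_t\|\bv h_t\|^2,\qquad\sum_{t\le T}b_t^2\|\Delta\bv h_t\|^2
\]
is at most $Q^2$.
\end{lemma}
\begin{proof}
Let $l_t$ be the linearization of $F$ at $\bv u_t$. By \eqref{coco},
\[
A_tF(\bv y_t)\le A_tl_t(\bv y_t)+R_t=A_{t-1}l_t(\bv y_{t-1})+a_tl_t(x^*)+\langle\nabla F(\bv u_t),\Delta\bv Y_t\rangle+R_t ,
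\]
and $l_t(x^*)\le-\|\bv h_t\|^2/(2L)$. For $t\ge2$,
\[
F(\bv y_{t-1})-l_t(\bv y_{t-1})\ge\frac{\|\nabla F(\bv y_{t-1})-\nabla F(\bv u_t)\|^2}{2L}\ge\frac{\|\Delta\bv h_t\|^2}{4L}-\frac L2\|\bv y_{t-1}-\bv u_{t-1}\|^2 .
\]
Summation gives
\[
A_tF(\bv y_t)+R_t+\sum_{\tau\le t}\Big(\frac{a_\tau}{2L}\|\bv h_\tau\|^2+\frac{A_{\tau-1}}{4L}\|\Delta\bv h_\tau\|^2\Big)\le\mathcal E .
\]
By \eqref{pos}, $A_tF(\bv y_t)+R_t\ge A_t\|\bv h_t\|^2/(4L)$. The claims now follow from $A_t\ge ab_t^2/2$, from $A_{\tau-1}\ge2ab_\tau^2/9$ for $\tau\ge2$, and from $\Delta\bv h_1=\bv h_1$.
\end{proof}

\begin{lemma}\label{l2}
Let $a\le1/(4L)$ and $\bv y_t=\bar v_t$. Both for ADDA and for the variant in Theorem \ref{t4}(i),
\[
\mathcal E\le d(x^*)+\sum_{t\le T}\Big(\frac{2aL}{\gamma^2}\|\tv z_t\|^2+\|\Delta\tv z_t\|\,\|\tv z_t\|\Big).
\]
\end{lemma}
\begin{proof}
In both cases $\Delta\bar z_t=a_t\bar g_t$ and $\Delta\bv Y_t=a_t(\bar w_t-x^*)$. Hence
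\begin{equation}\label{split}
\langle\nabla F(\bv u_t),\Delta\bv Y_t\rangle=a_t\langle\bar g_t,\bar w_t-x^*\rangle=\langle\Delta\bv z_t,\bv w_t-x^*\rangle-\langle\Delta\tv z_t,\tv w_t\rangle .
\end{equation}
Also $2R_t\le2aL\|\Delta\bv w_t\|^2+LA_t\|\tv u_t\|^2$, and \eqref{da} absorbs the first term. By \eqref{ut},
\[
\sqrt{A_t}\|\tv u_t\|\le\sqrt{2a}\Big(\|\tv w_{t-1}\|+\sum_{\tau<t}\beta^{t-\tau}\|\tv w_\tau\|\Big).
\]
Young's convolution inequality then gives $\sum_tA_t\|\tv u_t\|^2\le2a\gamma^{-2}\sum_t\|\tv w_t\|^2$. Finally, $\|\tv w_t\|\le\|\bv w_t-\nabla d^*(-\bar z_t)\|\le\|\tv z_t\|$.
\end{proof}

\begin{lemma}\label{l3}
With $Q$ from Lemma \ref{l1},
\[
\sum_{t\le T}a_t\|\tv q_t\|\le\frac{aQ}\gamma\Big(\sqrt T+\frac1\gamma\Big)+\frac{2a\pi_*}{\gamma^2},\qquad
\sum_{t\le T}a_t^2\|\tv q_t\|^2\le\frac{a^2(Q+2\pi_*)^2}{\gamma^4}.
\]
For ADDA, moreover,
\[
M:=\max_{t\le T}\|\tv z_t\|\le\frac{3aQ\sqrt\Lambda}\gamma+\frac{2a\pi_*}{\gamma^2}.
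\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $\sum b_t\|\Delta\bv h_t\|\le Q\sqrt T$, $\sum\|\Delta\bv h_t\|\le Q$ and $\sum\|\bv h_t\|\le Q\sqrt\Lambda$. The first claim follows from \eqref{qt} and
\begin{equation}\label{geo}
\sum_{t\ge\tau}b_t\beta^{t-\tau}=b_\tau/\gamma+\beta/\gamma^2,
\end{equation}
which is at most $2/\gamma^2$ for $\tau=1$. The second follows from $b_t\le(t-\tau+1)b_\tau$ and Young's inequality.

For the third, put $\bv H_t=\sum_{\tau\le t}P^{t-\tau}\tv h_\tau$. Summation by parts gives
\[
\tv z_t=\sum_{\tau\le t}a_\tau P^{\tau-1}\tv g_*+a_t\bv H_t-a\sum_{\tau<t}\bv H_\tau .
\]
Here $\sum_\tau\|\bv H_\tau\|\le Q\sqrt\Lambda/\gamma$. Writing $b_t=b_\tau+(t-\tau)$ and using $j\beta^j\le1/\gamma$, we also get $b_t\|\bv H_t\|\le Q(1+\sqrt\Lambda)/\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Take $\bv y_t=\bar v_t$. Lemmas \ref{l2} and \ref{l3}, together with $\gamma^{-1}\le\sqrt T$, give
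\begin{align*}
\mathcal E&\le d(x^*)+\frac{2aLT}{\gamma^2}M^2+\frac{2aQ\sqrt T}\gamma M+\frac{2a\pi_*}{\gamma^2}M\\
&\le d(x^*)+\frac{\mathcal E}2+\frac{a\pi_*^2}{L\gamma^2T}+\frac{39aLT}{\gamma^2}M^2 ,
\end{align*}
where we used $2xy\le x^2+y^2$ twice. Next, $M^2\le324aL\Lambda\mathcal E/\gamma^2+8a^2\pi_*^2/\gamma^4$. Since $a^2L^2T\Lambda/\gamma^4\le225^{-2}$, the last term above is at most $\mathcal E/4+a\pi_*^2/(100L\gamma^2)$. Thus $\mathcal E\le4d(x^*)+5a\pi_*^2/(L\gamma^2)$. Finally, $\err_t\le\mathcal E/A_t\le2\mathcal E/(at^2)$. \qed

\subsection{Proof of Theorem \ref{t3}(i)}
Convexity and smoothness of $f$ at $\bar u_t$ give
\[
\Delta(A_t\err_t)\le a_t\langle\nabla f(\bar u_t),\bar w_t-x^*\rangle+aL\|\Delta\bar w_t\|^2 .
\]
By \eqref{ut}, $\|\nabla f(\bar u_t)-\bar g_t\|\le L\|\tv u_t\|\le L\theta_tG/\gamma$. Using \eqref{da}, \eqref{split}, \eqref{qt} and \eqref{geo}, we obtain
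\begin{equation}\label{fixed}
A_t\err_t\le\mathcal O(1)+\frac{2aLG^2t}\gamma+aLG\sum_{\tau=2}^t\Big(\frac{b_\tau}\gamma+\frac1{\gamma^2}\Big)\|\Delta\bv u_\tau\| ,
\end{equation}
where $\mathcal O(1)$ does not depend on $t$. For $\bv Y_t=A_t(\bv v_t-x^*)$ we have
\[
\Delta\bv Y_t=a_t(\bv w_t-x^*)-\sum_{\tau<t}a_\tau(I-P)P^{t-1-\tau}(\bv w_\tau-x^*).
\]
The eigenvalues of $P$ lie in $[0,1]$, so on each eigenspace this convolution kernel has $\ell_1$-norm at most $2$. Since $a_\tau$ increases, Young's inequality gives $\sum_{\tau\le t}\|\Delta\bv Y_\tau\|^2/a_\tau^2\le4G^2t$.

Now $\Delta\bv v_\tau=\theta_\tau(\Delta\bv Y_\tau/a_\tau-\bv v_{\tau-1}+x^*)$, so $\sum_{\tau\le t}b_\tau\|\Delta\bv v_\tau\|\le6Gt$. As $\|\bv u_\tau-\bv v_\tau\|\le\theta_\tau G$, it follows that $\sum_{\tau=2}^tb_\tau\|\Delta\bv u_\tau\|\le11Gt$ for every $t$. Summation by parts then gives $\sum_{\tau=2}^t\|\Delta\bv u_\tau\|=\mathcal O(\log t)$. Hence \eqref{fixed} yields $A_t\err_t\le13aLG^2t/\gamma+\mathcal O(\log t)$. \qed

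\subsection{Proof of Theorem \ref{t4}}
We take $c_\beta\le1/4$ and write $C_\beta$ for constants that depend only on $\beta$.

\emph{i)} Take $\bv y_t=\bar v_t$. Now $\tv z_t=\sum_{\tau\le t}a_\tau P^{t-\tau}\tv q_\tau$, so Lemma \ref{l3} gives $\sum_{t\le T}\|\tv z_t\|^2\le a^2(Q+2\pi_*)^2/\gamma^6$. By Lemma \ref{l2},
\[
\mathcal E\le d(x^*)+C_\beta(aL\mathcal E+a^2\pi_*^2).
\]
For small $c_\beta$ this gives $\mathcal E\le2d(x^*)+a\pi_*^2/L$ for every $T$, which proves the claim.

\emph{ii)} Take $\bv y_t=\bv v_t$. Here $\bar w_t=\nabla d^*(-\bar z_t)$ and $\tv w_t=-\tv z_t$. Thus $2R_t\le2aL(\|\Delta\bar w_t\|^2+a_t^2\|\tv q_t\|^2)$. Applying \eqref{da} to the means and using Lemma \ref{l3}, we get
\[
\mathcal E\le d(x^*)+C_\beta a^2(Q+\pi_*)^2+\max_{t\le T}\sum_{\tau\le t}\langle\tv h_\tau,\Delta\tv Y_\tau\rangle,
\]
where
\[
\Delta\tv Y_\tau=-\sum_{s\le\tau}P^{\tau-s}(a_s^2\tv q_s+a\tv z_{s-1}).
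\]
The terms containing $\tv z_{s-1}$ contribute at most $aMQ\sqrt\Lambda/\gamma$. After inserting \eqref{qt}, the terms containing $\tv g_*$ contribute at most $C_\beta a^2Q\pi_*$. What remains is $-a^2\sum_{j\ge0}I_j$, where
\[
I_j=\sum_{\tau\le t-j}c_{j,\tau}\langle\tv h_{\tau+j},P^j\Delta\tv h_\tau\rangle,\qquad c_{j,\tau}=\sum_{s=\tau}^{\tau+j}b_s^2\le(j+1)^3b_\tau^2 .
\]
The vectors $\tv h_{\tau+j}$ and $\frac12(\tv h_\tau+\tv h_{\tau-1})$ differ in norm by at most $\sum_{i=0}^j\|\Delta\bv h_{\tau+i}\|$. Replacing the first by the second therefore changes $I_j$ by at most $(j+1)^4\beta^jQ^2$. By symmetry of $P$, the resulting sum is $\frac12\sum_\tau c_{j,\tau}\Delta\langle\tv h_\tau,P^j\tv h_\tau\rangle$. Since $0\le c_{j,\tau+1}-c_{j,\tau}\le3(j+1)^2b_\tau$, summation by parts bounds its absolute value by $2(j+1)^3\beta^jQ^2$.

Consequently $\mathcal E\le d(x^*)+C_\beta\Lambda(aL\mathcal E+a^2\pi_*^2)$, and again $\mathcal E\le2d(x^*)+a\pi_*^2/L$ for small $c_\beta$. Since $\nabla F(x^*)=0$, \eqref{coco} and \eqref{pos} give $\err_t\le2F(\bv v_t)+L\|\tv v_t\|^2$. Also $\|\tv v_t\|\le\theta_tM/\gamma$. For small $c_\beta$ we conclude that
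\[
A_t\err_t\le2\mathcal E+2aLM^2/\gamma^2\le3\mathcal E+a\pi_*^2/L\le6d(x^*)+4a\pi_*^2/L ,
\]
which proves the claim. \qed

\section{Proofs of the Lower Bounds}\label{lower}
\subsection{The Instances}
Replacing $(f_i,d,\X,a)$ by $(L\rho^2f_i(\cdot/\rho),\rho^2d(\cdot/\rho),\rho\X,a/L)$ multiplies the primal iterates by $\rho$ and the error by $L\rho^2$. We may therefore take $L=1$ and ignore absolute factors in $G$.

Besides $a$, an instance has parameters $\sigma\in(0,1]$, $D$, $K$ and an integer $J\ge0$. Put
\[
\mu=\frac{a\sigma^2}3,\quad\kappa=D\gamma\sigma,\quad\Gamma=1+D\gamma,\quad\ell_0=\sqrt{\frac K\mu},\quad t_1=\frac{c_1\ell_0^2}{D\Gamma},\quad\delta=\frac{\ell_0}{t_1},
\]
where $c_1$ is an absolute constant fixed in Lemma \ref{l6}. Given $\bar D\ge24$ and $\epsilon>0$, the parameters are called \emph{admissible} if
\[
24\le D\le\bar D/\gamma,\qquad\kappa\le1,\qquad K\ge1/\epsilon,\qquad\ell_0\ge(\epsilon\gamma)^{-20},
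\]
and one of the following holds:
\begin{itemize}
\item[(a)] $J=0$ and $\kappa^2\le\epsilon D\mu\ell_0$;
\item[(b)] $J=\lfloor\frac14\log_2\ell_0\rfloor$, $K=1/\epsilon$ and $\kappa^2\le D\sqrt{\mu J}/40$.
\end{itemize}
The lemmas below concern admissible parameters, with $\epsilon$ small enough in terms of $\bar D$ alone. The letters $c,C$ denote absolute constants, independent of $\bar D$. The symbol $o(\cdot)$ refers to $\epsilon\to0$ with $\bar D$ fixed, uniformly in $t$, $\beta$ and all other parameters. In particular,
\begin{equation}\label{scales}
\Gamma\le1+\bar D,\qquad D+\gamma^{-1}=o(\ell_0^{1/20}),\qquad\ell_0^{1.9}\le t_1\le\ell_0^2,\qquad\delta=o(1).
\end{equation}

The variable is $(x,y,\omega)\in\mathbb R^k\times\mathbb R\times\mathbb R^J$, and
\begin{align*}
\X&=\{(x,y):\|x\|\le\kappa(1+y)/2,\ y\le1\}\times[0,J^{-1/2}]^J,\\
d&=\tfrac12\|(x,\,y-K,\,\omega-J^{-1/2}\mathbf 1)\|^2-\tfrac12(K-1)^2,\\
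af_i&=\Phi\Big(y+\frac{\langle e_i,x\rangle}\sigma\Big)+\frac\mu2\Big\|\Pi\Big(S\omega,-\frac{\langle e_i,x\rangle}\sigma\Big)\Big\|^2+\frac\mu{\sqrt J}\sum_{j=1}^J4^{-j}\omega_j .
\end{align*}
In case (a), the variable $\omega$ and the last two terms of $af_i$ are omitted. The ingredients are as follows.
\begin{itemize}
\item $\Phi(y)=\mu\,\mathrm{hub}(\max\{y,-y/2\})$, where $\mathrm{hub}(u)=u^2/2$ for $0\le u\le\delta$ and $\mathrm{hub}(u)=\delta u-\delta^2/2$ for $u>\delta$. Thus $\Phi$ is convex and $\mu$-smooth, $|\Phi'|\le\mu\delta$, and
\begin{equation}\label{huber}
y\Phi'(y)-\Phi(y)=\min\{\Phi(y),\mu\delta^2/2\}.
\end{equation}
\item $S=\operatorname{diag}(2^{-1},\dots,2^{-J})$, and $\Pi$ is the projection onto the cone $\{(z,h):\|z\|\le h\}$. The function $\frac12\|\Pi(\cdot)\|^2$ is convex with $1$-Lipschitz gradient $\Pi$. We have $\Pi(z,h)=(\alpha z,h')$ for some $\alpha\in[0,1]$ and $h'\ge0$, and $\Pi(z,0)=\frac12(z,\|z\|)$.
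\end{itemize}
Each $f_i$ is convex, with smoothness constant at most $3\mu/(a\sigma^2)=1$. It is nonnegative on $\X$ and vanishes at $x^*=0$. Moreover $\pi_*=0$, $\operatorname{diam}\X\le3$ and $d(x^*)\le K$.

By Assumption \ref{a3}, rotational symmetry and induction, the iterates have the form
\[
w_{i,t}=(\kappa\xi_te_i,\,s_t,\,\cdot\,),\qquad u_{i,t}=(\sigma\zeta_te_i,\,u_t,\,\omega_t),\qquad\bar v_t=(0,\,v_t,\,\cdot\,),
\]
where only $e_i$ depends on $i$. Mixing multiplies the first block by $\beta$ and fixes the others.

Put $\varphi_t=\Phi'(u_t+\zeta_t)$. Let $\nu_t\ge0$ be $\mu$ times the last coordinate of $\Pi(S\omega_t,-\zeta_t)$, with $\nu_t=0$ in case (a). Define
\[
\chi_t=\varphi_t-\nu_t,\qquad m_t=\beta m_{t-1}+\gamma\chi_t,\qquad\chi_0=m_0=0,\qquad\Sigma_t=\sum_{\tau\le t}\nu_\tau .
\]
Since $a\nabla_xf_i(u_{i,t})=\chi_te_i/\sigma$, the recursion \eqref{adda} becomes
\begin{gather}
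p_t=K-\sum_{\tau\le t}b_\tau\varphi_\tau,\qquad r_t=-D\sum_{\tau\le t}b_\tau\Delta m_\tau,\nonumber\\
(\xi_t,s_t)=\argmax_{2|\xi|\le1+s\le2}\big\{r_t\xi+p_ts-\tfrac12(\kappa^2\xi^2+s^2)\big\},\label{prox}\\
B_tv_t=\sum_{\tau\le t}b_\tau s_\tau,\qquad u_t=v_t-\theta_t\Delta s_t,\qquad\zeta_t=D\theta_t\hat\xi_t,\nonumber\\
\hat\xi_t=\gamma\Big(\xi_{t-1}+\sum_{\tau<t}\beta^{t-\tau}\frac{b_\tau}{b_t}\xi_\tau\Big)\in[-1,1].\nonumber
\end{gather}
In particular $|u_t+\zeta_t-v_t|\le\theta_t(2+D)$. Feasibility of $u_{i,t}$ gives $|\zeta_t|\le D\gamma$. The optimality conditions in \eqref{prox} give
\begin{equation}\label{faces}
(\xi_t,s_t)=\begin{cases}(\operatorname{clip}(r_t/\kappa^2),\,1),&p_t\ge1,\\(0,-1),&p_t\le-1-|r_t|,\end{cases}
\end{equation}
where $\operatorname{clip}$ is the projection onto $[-1,1]$. Let $\psi_t$ be the maximum value in \eqref{prox}, so that
\begin{equation}\label{psi}
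\max\{0,|p_t|-\tfrac12\}\le\psi_t\le|p_t|+|r_t| .
\end{equation}
We define the potential, the energy and a time scale by
\[
U_t=B_t\Phi(v_t),\qquad E_t=\psi_{t+1}+U_t,\qquad\lambda_t=\ell_0\sqrt{\max\{1,t/t_1\}} .
\]
Note that $\err_t\ge U_t/A_t$ and $\lambda_t^2=D\Gamma\max\{t,t_1\}/c_1\ge t$.

\subsection{Preliminaries}
\begin{lemma}\label{l4}
For $t\ge1$ we have $b_t|\Delta\chi_t|\le C\mu\Gamma$ and $|\Delta r_t|\le C\mu D\Gamma(1+\gamma^{-2}/b_t)$, with $C$ independent of $c_1$.
\end{lemma}
\begin{proof}
For $t\ge2$, direct substitution gives
\begin{equation}\label{incr}
\begin{aligned}
B_t\Delta u_t&=b_t(s_{t-1}-u_{t-1})+b_{t-1}\Delta s_{t-1},\\
B_t\Delta\zeta_t&=D\gamma\big(b_t\xi_{t-1}-b_{t-1}\hat\xi_{t-1}+\beta b_{t-1}\Delta\xi_{t-1}\big)-b_t\zeta_{t-1}.
\end{aligned}
\end{equation}
The vector $\omega_t$ satisfies the analogue of the first identity. Hence $b_t(|\Delta u_t|+|\Delta\zeta_t|+\|\Delta\omega_t\|)\le C\Gamma$. Together with $|\chi_1|\le C\mu$, this proves the first claim. The second follows from $\Delta m_t=\gamma\sum_{j=0}^{t-1}\beta^j\Delta\chi_{t-j}$ and $b_t/b_{t-j}\le1+j(j+1)/b_t$.
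\end{proof}

The next lemma contains all that we need about the extra coordinates.

\begin{lemma}\label{l5}
In case (b), $b_t\nu_t=o(\mu\ell_0)$ for all $t\ge1$. For $t\ge t_1$ we have $b_t\|S\Delta\omega_t\|=o(1)$ and $D\Sigma_t\ge\kappa^2$.
\end{lemma}
\begin{proof}
Put $\tau_j=2^j/\sqrt\mu$, so that $\ell_0^{0.9}\le\tau_j\le\ell_0^{1.25}$. On $\X$, the derivative $a\,\partial f_i/\partial\omega_j$ lies between $\tau_j^{-2}J^{-1/2}$ and twice that value. So the $j$th box coordinate of $w_{i,t}$ is at least $J^{-1/2}/2$ for $t\le\tau_j/3$, and it is zero once $B_t\ge\tau_j^2$.

It follows that $\omega_{t,j}\ge J^{-1/2}/2$ for $t\le\tau_j/3$, and that $B_t\omega_t$ is constant for $t\ge t_1-1$. It also follows that $\omega_{t,j}\le J^{-1/2}\min\{1,C\tau_j^2/t^2\}\le CJ^{-1/2}\tau_j/t$, whence
\[
\|S\omega_t\|\le\frac C{t\sqrt\mu}=\frac{C\ell_0}{t\sqrt K}.
\]
For $t\ge t_1$ this gives $b_t\|S\Delta\omega_t\|\le2\|S\omega_{t-1}\|=o(1)$. Since $\Pi$ is $1$-Lipschitz,
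\[
\big|\nu_t-\tfrac\mu2\|S\omega_t\|\big|\le\mu|\zeta_t|\le2\mu D/b_t ,
\]
and therefore $b_t\nu_t=o(\mu\ell_0)$.

The $J$ intervals $(\tau_j/6,\tau_j/3]$ are disjoint and end before $t_1$. The $j$th contains at least $\tau_j/7$ integers, and on it $\|S\omega_t\|\ge2^{-j-1}J^{-1/2}$. As $D\sqrt{\mu J}=o(1)$, for $t\ge t_1$ we obtain
\[
\Sigma_t\ge\sqrt{\mu J}/28-2\mu DJ\ge\sqrt{\mu J}/40\ge\kappa^2/D .\qedhere
\]
\end{proof}

\begin{lemma}\label{l6}
For $t\ge2$ put $W_t=\xi_t\Delta r_{t+1}+b_ts_t(\Phi'(v_{t-1})-\varphi_{t+1})$. Then $|W_t|\le C\mu D\Gamma(1+\gamma^{-2}/b_t)$ and
\begin{equation}\label{energy}
\Delta E_t\ge W_t-\mu\delta-b_t\min\{\Phi(v_{t-1}),\mu\delta^2/2\}.
\end{equation}
For a suitable absolute $c_1\le10^{-5}$, we have $\psi_t+U_t\le2\mu\lambda_t^2$ for all $t\ge1$, and $E_t\ge K/1000$ for $1\le t\le t_2:=\lceil20t_1\rceil$.
\end{lemma}
\begin{proof}
The maximum in \eqref{prox} is a convex function of $(r_t,p_t)$ with gradient $(\xi_t,s_t)$. Hence
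\[
\Delta\psi_t\le\xi_t\Delta r_t-b_ts_t\varphi_t,\qquad\Delta\psi_{t+1}\ge\xi_t\Delta r_{t+1}-b_{t+1}s_t\varphi_{t+1}.
\]
The function $(B,V)\mapsto B\Phi(V/B)$ is convex. With \eqref{huber}, this gives $\Delta U_t\le b_ts_t\Phi'(v_t)$ for $t\ge1$, where $U_0=0$, and
\[
\Delta U_t\ge b_ts_t\Phi'(v_{t-1})-b_t\min\{\Phi(v_{t-1}),\mu\delta^2/2\}\qquad(t\ge2).
\]
Adding the two lower bounds proves \eqref{energy}. Next,
\begin{equation}\label{two}
u_{t+1}-v_{t-1}=\frac{b_t+b_{t+1}}{B_{t+1}}(s_t-v_{t-1}).
\end{equation}
By Lemma \ref{l4} and the smoothness of $\Phi$, both $|W_t|+\mu\delta$ and $\Delta(\psi_t+U_t)$ are thus at most $C\mu D\Gamma(1+\gamma^{-2}/b_t)$. By \eqref{scales}, the sum of these bounds up to time $t$ is at most $2C\mu D\Gamma\max\{t,t_1\}=2Cc_1\mu\lambda_t^2$. We fix $c_1\le10^{-5}$ so that $2Cc_1\le10^{-5}$. Since $\psi_0\le K\le\mu\lambda_t^2$, the upper bound follows.

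For the lower bound, $E_1\ge K-5\mu\delta-\frac12\ge0.99K$. For $t\le t_1$, the last terms in \eqref{energy} sum to at most $B_t\mu\delta^2/2\le K/3$, so $E_t\ge K/2$. For $t_1<t\le t_2$ we bound the last term by $b_tE_{t-1}/B_{t-1}$. The product of the factors $1-b_t/B_{t-1}$ over this range is $1/400+o(1)$. Hence $E_t\ge K/802-21\cdot10^{-5}K\ge K/1000$.
\end{proof}

\begin{lemma}\label{l7}
For $t\ge1$ we have $b_t|\varphi_t|\le C\mu\lambda_t$ and
\[
r_t=-D\big(b_t\varphi_t+\Sigma_t+o(\mu\lambda_t)\big)=o(\mu\lambda_t^2).
\]
\end{lemma}
\begin{proof}
Since $\Phi'^2\le2\mu\Phi$, we have $b_t|\varphi_t|\le2\sqrt{\mu U_t}+C\mu D\le C\mu\lambda_t$. Summation by parts and the identity $m_t=\chi_t-(\beta/\gamma)\Delta m_t$ give
\[
-\frac{r_t}D=b_t\chi_t-\sum_{\tau<t}\chi_\tau+\frac\beta\gamma\Big(\frac{\Delta r_t}D+m_{t-1}\Big).
\]
The last term is $o(\mu\ell_0)$, by Lemma \ref{l4}, \eqref{scales} and $|m_{t-1}|\le C\mu D$. Also $b_t\nu_t=o(\mu\ell_0)$ by Lemma \ref{l5}.

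It remains to bound the partial sums of $\varphi_\tau$. The terms with $\tau\le\ell_0^{3/2}$ contribute at most $\ell_0^{3/2}\mu\delta=o(\mu\ell_0)$. For the others we write $\varphi_\tau=-\Delta p_\tau/b_\tau$ and sum by parts. By \eqref{psi} and Lemma \ref{l6}, $|p_\tau|\le3K(1+\tau/t_1)$. So their sum has absolute value at most
\[
CK\big(\ell_0^{-3/2}+t_1^{-1}\log(t+1)\big)\le C\mu\big(\ell_0^{1/2}+\ell_0^{0.1}\log(t+1)\big)=o(\mu\lambda_t).
\]
This proves the formula for $r_t$. The last estimate follows from $\Sigma_t\le\mu\ell_0\log(t+1)$, $t\le\lambda_t^2$ and \eqref{scales}.
\end{proof}

The following lemma is the main step. It shows that one oscillation gains energy unless the energy is already of order $\mu Dt$.

\begin{lemma}\label{l8}
Let $t_0\ge t_2$ and $E_{t_0}\ge\mu Dt_0/100$. Put $\ell=\sqrt{E_{t_0}/\mu}$ and $N=\lceil6\ell\rceil$. Then $N\le t_0/10$. On the window $[t_0,t_0+N]$, the sequence $p_t$ takes both signs and $E_t\ge0.9E_{t_0}$. Moreover,
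\[
E_{t_0+N}\ge E_{t_0}+\ell\,(\mu D-13E_{t_0}/t_0).
\]
\end{lemma}
\begin{proof}
Suppose that the conclusion fails along a sequence of admissible parameters with $\epsilon\to0$. We pass to subsequences without further mention. By the hypothesis and Lemma \ref{l6},
\begin{equation}\label{ell}
c_1\lambda_{t_0}^2/(100\Gamma)\le\ell^2\le5\lambda_{t_0}^2 .
\end{equation}
Hence $E_{t_0}\to\infty$, $\ell=o(t_0)$ and $D+\gamma^{-1}=o(\ell^{1/20})$.

For $t\ge19t_1$, Lemma \ref{l6} gives $\Phi(v_t)\le\frac4{19}\mu\delta^2$, and we have $u_t+\zeta_t-v_t=o(\delta)$. So at all points that occur near the window,
\[
\Phi=\mu\phi,\qquad\text{where }\phi(Y)=\tfrac12\max\{Y,-Y/2\}^2 .
\]

\emph{i) The limiting motion.} For $t=t_0+\ell\varsigma$ with $0\le\varsigma\le7$, put $Y(\varsigma)=t_0v_t/(2\ell)$ and $Z(\varsigma)=p_t/E_{t_0}$, and interpolate linearly. These functions are uniformly bounded, by Lemma \ref{l6} and \eqref{ell}. Their increments satisfy
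\[
\ell\,\Delta Y=s_t+o(1),\qquad\ell\,\Delta Z=-\frac{b_t\varphi_t}{\mu\ell}=-2\phi'(Y)+o(1).
\]
By the Arzel\`a--Ascoli theorem they converge uniformly to Lipschitz limits, which we again call $Y$ and $Z$. Lemma \ref{l7} gives $r_t=o(E_{t_0})$. So by \eqref{faces} and \eqref{psi},
\[
Z'=-2\phi'(Y),\qquad Y'=\operatorname{sign}Z\ \text{ where }Z\ne0,\qquad E_t/E_{t_0}\to|Z|+2\phi(Y)\ \text{ uniformly}.
\]
The function $|Z|+2\phi(Y)$ has derivative zero where $Z\ne0$. Almost everywhere on $\{Z=0\}$ we have $Z'=0$, hence $\phi'(Y)=0$, and the derivative vanishes there too. Thus $|Z|+2\phi(Y)\equiv1$.

At a zero of $Z$ we therefore have $Y\in\{-2,1\}$ and $Z'\ne0$. So $Y$ moves back and forth between $-2$ and $1$ at unit speed, with period $6$. This proves all claims except the last.

\emph{ii) The limiting disagreement.} Write $x_t\rightsquigarrow x(\varsigma)$ if, for all but countably many $\varsigma\in(0,7)$, we have $x_t\to x(\varsigma)$ whenever $(t-t_0)/\ell\to\varsigma$. Thus $s_t\rightsquigarrow s:=\operatorname{sign}Z$. Where $Z<0$, eventually $\xi_t=0$. Where $Z>0$, Lemmas \ref{l5} and \ref{l7} and \eqref{faces} give
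\[
\xi_t=\Xi_\epsilon\big(\phi'(Y)+o(1)\big),\qquad\Xi_\epsilon(h)=\operatorname{clip}\Big(-\frac{2D\mu\ell h+D\Sigma_{t_0}}{\kappa^2}\Big).
\]
By Helly's theorem, the monotone functions $\Xi_\epsilon$ converge pointwise to a monotone function $\Xi$. We have $\Xi(h)=-1$ for $h>0$. In case (a) this holds because $D\mu\ell/\kappa^2\to\infty$, and in case (b) because $D\Sigma_{t_0}\ge\kappa^2$.

While $Z>0$, the quantity $\phi'(Y)$ is strictly increasing, so it meets a discontinuity of $\Xi$ at only countably many times. Therefore $\xi_t\rightsquigarrow\xi$, where $|\xi|\le1$ and
\begin{equation}\label{xi}
\xi=0\ \text{ if }Z<0,\qquad\xi=-1\ \text{ if }Z>0\text{ and }Y>0 .
\end{equation}
Since $\gamma^{-1}=o(\ell^{1/20})$, we have $\sum_{j>\sqrt\ell}(j+1)\beta^j\to0$. So lags beyond $\sqrt\ell$ are negligible in $\hat\xi_t$ and, by Lemma \ref{l4}, in $b_t\Delta m_t/\mu$. Hence $\hat\xi_t\rightsquigarrow\xi$. As $D\gamma\le\bar D$ and $u_t,\zeta_t\to0$, the identities \eqref{incr} give $b_t\Delta u_t\rightsquigarrow2s$ and $b_t\Delta\zeta_t\rightsquigarrow0$. With Lemma \ref{l5}, it follows that $b_t\Delta\nu_t/\mu\rightsquigarrow0$ and
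\[
b_t\Delta m_t/\mu\rightsquigarrow2s\,\phi''(Y).
\]

\emph{iii) The energy gain.} Let $1/D\to\iota\in[0,1/24]$. By the last display and \eqref{two},
\[
\frac{W_t}{\mu D}\rightsquigarrow-2s\xi\phi''(Y)-s\phi''(Y)(4\iota s+2\xi)=-4\phi''(Y)(\iota+s\xi).
\]
The left side is bounded on the window, by Lemma \ref{l6}. In each direction of travel, $Y$ spends time $1$ where $\phi''=1$ and time $2$ where $\phi''=1/4$. Hence $\int_0^6\phi''(Y)\,d\varsigma=3$, and \eqref{xi} gives $\int_0^6\phi''(Y)s\xi\,d\varsigma\le-1+\frac12$. By bounded convergence,
\[
\lim\frac1{\mu D\ell}\sum_{t=t_0+1}^{t_0+N}W_t\ge2-12\iota\ge\frac32 .
\]
The subtracted terms in \eqref{energy} sum over the window to at most $o(\mu\ell)+(12+o(1))\ell E_{t_0}/t_0$. So the last claim also holds eventually, which is a contradiction.
\end{proof}

Call $t\ge1$ a \emph{turning time} if $p_tp_{t+1}\le0$.

\begin{lemma}\label{l9}
The interval $[t_2,\infty)$ splits into consecutive windows $[t_0,t_0+N]$ with $N\le C\lambda_{t_0}$, on each of which $p_t$ takes both signs. At every turning time $t$,
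\begin{equation}\label{turn}
\err_t\ge\frac{D\sigma^2}{2400\,t}.
\end{equation}
Moreover, at such a time $\eta_t:=\sqrt{D\max\{t,t_1\}}/20$ is at most $t$, and $p_\tau$ is strictly monotone for $t-1\le\tau\le t+\eta_t/4$.
\end{lemma}
\begin{proof}
For $t\le t_2$ we have $E_t\ge K/1000\ge\mu Dt_2$. We apply Lemma \ref{l8} repeatedly, starting at $t_2$, and check that its hypothesis is preserved. If $E_{t_0}\ge\mu Dt_0/50$, then $E_{t_0+N}\ge0.9E_{t_0}\ge\mu D(t_0+N)/100$. Otherwise the energy increases by at least $0.74\mu D\ell\ge\mu DN/100$. With \eqref{ell}, this proves the first claim. It also shows that
\[
E_t\ge\frac{\mu D\max\{t,t_1\}}{200}=\frac{c_1\mu\lambda_t^2}{200\Gamma}\qquad(t\ge1).
\]
At a turning time, $|p_{t+1}|\le b_{t+1}|\varphi_{t+1}|$. By \eqref{psi} and Lemma \ref{l7}, $\psi_{t+1}=o(E_t)$, and so $U_t\ge E_t/2$. Since $A_t\le2at^2$, this gives \eqref{turn}.

Next, $\Phi(v)\le\mu v^2/2$ and $B_t\ge b_t^2/2$ give $B_t|v_t|\ge b_t\eta_t$. In particular $\eta_t\le B_t/b_t\le t$. For $t\le\tau\le t+\eta_t/4$, since $D=o(\eta_t)$,
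\[
|B_\tau(u_\tau+\zeta_\tau)-B_tv_t|\le2b_t(\eta_t/4+2+D)<b_t\eta_t .
\]
Hence $\varphi_\tau=-\Delta p_\tau/b_\tau$ is nonzero and has constant sign on this range.
\end{proof}

\subsection{Proof of Theorem \ref{t3}(ii)}
Take $\bar D=24$, $D=24/\gamma$, $\sigma=1/24$ and $J=0$, so that $\kappa=1$. As $K\to\infty$, both $\ell_0$ and $\mu\ell_0$ tend to infinity. The parameters are therefore admissible, in case (a), for large $K$. The origin is an interior point of $\X$ and minimizes every $f_i$. By Lemma \ref{l9} there are infinitely many turning times, and at each of them $t\,\err_t\ge1/(57600\gamma)$. \qed

\subsection{Proof of Theorem \ref{t2}}
Put $a_*=\gamma^2/\sqrt{T\log T}$. We must find an instance with $\err_T$ at least an absolute multiple of $1/(a_*T^2)$. We first fix a large absolute constant $\bar D$, specified below. We then fix $\epsilon$ so that the lemmas hold, put $K=1/\epsilon$, and choose a large absolute constant $C_*\ge K$.

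\emph{i) The case $a\le C_*a_*$.} Take $\X=[0,1]$, $d(x)=(x-1)^2/2$ and $f_i(x)=x/(2A_T)$. Then $w_{i,t}\ge1/2$ for $t\le T$, so $\err_T\ge1/(4A_T)\ge1/(8C_*a_*T^2)$.

\emph{ii) The case $C_*a_*<a\le1/6$.} Take $\sigma^2=3/(a_*T)$, so that $\ell_0^2=Ka_*T/a$, and choose $J$ as in (b). For $T\ge T_0(\beta)$ we have $T^{1/5}\le\ell_0\le\sqrt T$, and hence $c\log T\le J\le\log T$. For every $D\in[24,\bar D]$,
\[
\frac{\kappa^2}{D\sqrt{\mu J}}=\frac{3D\gamma^2}{\sqrt{aa_*TJ}}\le3\bar D\sqrt{\frac{\log T}{C_*J}}\le\frac1{40}
\]
when $C_*$ is large. The other admissibility conditions, and $\sigma\le1$, hold for $T\ge T_0(\beta)$. Both $\operatorname{diam}\X$ and $d(x^*)\le K$ are bounded by absolute constants. By \eqref{turn}, it suffices to find $D\in[24,\bar D]$ with $p_{T+1}=0$, for then $\err_T\ge3/(100a_*T^2)$.

Suppose that there is no such $D$, and let
\[
\mathcal N(D)=\#\{1\le t\le T:\ p_t\ne0,\ p_tp_{t+1}\le0\}.
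\]
Each $p_t$ is continuous in $D$, and $p_1>0$. By Lemma \ref{l9}, $p_t=0$ implies $p_{t-1}p_{t+1}<0$. Hence $\mathcal N$ is locally constant, and so it is constant on $[24,\bar D]$.

By Lemma \ref{l9}, consecutive counted times $t<t'$ satisfy $t'\ge t+\eta_t/5$, where $\sqrt{Dt}/20\le\eta_t\le t$. Thus $\sqrt{t'}-\sqrt t\ge c\sqrt D$, and
\[
\mathcal N(\bar D)\le1+C\sqrt{T/\bar D}.
\]
For $D=24$ we have $\Gamma\le25$ and $t_2\le T/2$. The windows of Lemma \ref{l9} that start before $T$ then have length at most $C\sqrt T$. Each contains a counted time before its right end, provided it ends by $T$. Hence $\mathcal N(24)\ge c\sqrt T$. The constants $c$ and $C$ do not depend on $\bar D$. So for a large absolute $\bar D$ and $T\ge T_0(\beta)$ we get $\mathcal N(\bar D)<\mathcal N(24)$, a contradiction. \qed

\end{document}
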